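\documentclass[11pt,reqno]{amsart}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\G}{\mathsf G}
\newcommand{\D}{\mathrm D}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\res}{res}

\title[Riemannian multilevel optimization with linear complexity]{Riemannian Multilevel Optimization with Linear Complexity for Harmonic Maps into Regular Balls}
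\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Multigrid minimizes the Dirichlet energy of a scalar function with $O(N)$ operations per digit on a mesh with $N$ nodes. We prove the same for maps into a Riemannian manifold, provided that the boundary values lie in a regular geodesic ball, the mesh is obtained by uniform refinement, and the edge weights are nonnegative and uniformly elliptic. Our multilevel method reduces the energy error by a fixed factor in every iteration, from every initial guess and for any number of levels. The result covers all spherical caps smaller than a hemisphere, where the energy is not geodesically convex. The method uses a fine-to-coarse stopping-time sweep to decide at which nodes the curvature part of the gradient is passed to the coarse levels. The analysis rests on a global error bound, which fails on the closed hemisphere. For spheres, Stiefel manifolds and other orbits of orthogonal groups, a second method needs no condition on the boundary values or on the signs of the finite element weights. It reaches an $H^{-1}$ residual of size $\varepsilon$ in $O(\varepsilon^{-2})$ iterations of cost $O(N)$, if the initial energy is bounded.
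\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

We study the minimization of discrete Dirichlet energies,
\begin{equation}\label{eq:min}
\min_{u\in\M_h} E(u),\qquad E(u)=\sum_{ij}w_{ij}\,e(u_i,u_j).
\end{equation}
The sum runs over the edges of a mesh with $N$ nodes, the values $u_i$ lie in a Riemannian manifold $\cN$, and $e$ is half a squared distance. The values at the boundary nodes are prescribed, so the feasible set $\M_h$ is a product of copies of $\cN$. Solutions of \eqref{eq:min} are discrete harmonic maps. They are the basic model for liquid crystals, ferromagnets, fields of rotations, and the inpainting of manifold-valued images.

For $\cN=\R$, multigrid solves \eqref{eq:min} with $O(N)$ operations per digit. Riemannian multilevel optimization aims at this efficiency under manifold constraints. Elshiaty, Petra, P\"uschel, Stykel and Vanmaele \cite{EPPSV26} recently gave a general framework of coarse models and transfer operators for this purpose. They proved that the gradient norms tend to zero and left convergence rates for future work. In their experiments, the choice of transfer operators mattered little for normalization constraints, but was decisive in the one example with a pointwise constraint.

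For a curved target, two obstacles stand in the way of a mesh-independent rate. First, positive curvature destroys geodesic convexity, even for maps into an arbitrarily small ball (Remark~\ref{rem:sharp}). Second, the gradient contains a curvature term of size $|\nabla u|^2$, which the energy controls only in $L^1$. Restriction to a coarse mesh adds up these contributions, and the restricted gradient can be arbitrarily large relative to the energy (Proposition~\ref{prop:obstruction}). We overcome both obstacles when the boundary values lie in a regular ball.

\subsection{Related work}

The optimization form of multigrid goes back to Nash \cite{Nas00}, and a line-search analysis is given in \cite{WG10}. Riemannian versions were developed in \cite{SV21,MPZ23,EPPSV26}, and \cite{PRS26} extends the complexity analysis of multilevel adaptive regularization to manifolds. General analyses of this kind involve Lipschitz constants of the discrete objective, which for \eqref{eq:min} grow under refinement. Global mesh-independent rates are known for subspace correction methods applied to convex energies \cite{TX02,CHW20}.

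For maps into spheres, the method of Alouges \cite{Alo97} decreases the energy when the weights are nonnegative \cite{Bar05}. Projection-free schemes \cite{Bar16,BBP26} allow a small violation of the constraint. The Riemannian trust-region method tested in \cite{BBPS22} uses multigrid as an inner solver and converges to stationary points. A preconditioned saddle point method is analyzed near a regular solution in \cite{HTW09}. For nonpositively curved surfaces, \cite{GLM18} proves linear convergence of the discrete heat flow on a fixed mesh. We know of no earlier method for \eqref{eq:min} with a curved target that is proved to have both cost $O(N)$ per iteration and a global mesh-independent rate.

Several of our tools are classical. Regular balls are the setting of the existence theorem of Hildebrandt, Kaul and Widman \cite{HKW77} and of the uniqueness theorem of J\"ager and Kaul \cite{JK79}; see also \cite{Ken90}. Our error bound is a discrete and quantitative version of the J\"ager--Kaul argument and uses their auxiliary functions. The sweep enforces a testing condition for trace inequalities due to Kerman and Sawyer \cite{KS86}, in the tree form of \cite{ARS02}. It also builds a dyadic potential of the type introduced in \cite{HW83}. Our second method uses the conservation laws of harmonic maps into homogeneous spaces \cite{Hel02}. Updates along one-parameter subgroups occur in multigrid Monte Carlo \cite{GP92}, and Laplacian preconditioning in the Lie algebra occurs in lattice gauge fixing \cite{Dav88}.

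\subsection{Contribution and organization}

Results (1)--(3) hold under Assumptions \textbf{A1}--\textbf{A3} of Section~\ref{sec:prelim}: boundary values in a regular ball, uniformly refined meshes, and nonnegative, uniformly elliptic weights.

\begin{enumerate}
\item \textit{Linear complexity.} Algorithm~\ref{alg:main} contracts the energy error by a factor that does not depend on the mesh size, the boundary values within the ball, or the initial guess. Each iteration costs $O(N)$. We need no symmetry of the target, no smoothness of the solution, and no fine coarsest mesh; see Theorem~\ref{thm:main}.
\item \textit{Global error bound.} The energy error is at most a constant times the squared discrete $H^{-1}$ norm of the gradient. This holds for all maps into the ball, and the admissible radius is sharp on the sphere; see Theorem~\ref{thm:error} and Remark~\ref{rem:sharp}.
\item \textit{Local coarse model condition.} One sweep over the hierarchy splits the nodes into two sets. On the first, the curvature term can be restricted safely. On the second, an explicit correction removes a fixed fraction of the local energy; see Section~\ref{sec:filter}.
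\item \textit{Arbitrary boundary values.} For orbits of orthogonal groups, transfer along Killing fields gives a mesh-independent bound of order $\varepsilon^{-2}$ on the number of iterations needed for stationarity. Neither a ball nor a sign condition is required; see Theorem~\ref{thm:killing}.
\end{enumerate}

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:model} introduces a filtered coarse model and proves the error bound, and Section~\ref{sec:filter} constructs the filter. The algorithm and its analysis follow in Section~\ref{sec:multilevel}. Section~\ref{sec:applications} treats particular targets, and Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

We work under the following assumptions, except where Section~\ref{ssec:homogeneous} states otherwise.
\begin{itemize}
\item[\textbf{A1:}] (Regular ball) $\cN$ is a complete connected manifold of dimension $s$ with sectional curvature at most $1$. The boundary values lie in the closed ball $\cB$ with center $o$ and radius $R>0$, where $2R<\min\{\pi,\inj\cN\}$. Either $e=\frac12\dist^2$, or $\cN$ is the unit sphere and $e=1-\cos\dist$ is half the squared chordal distance.
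\item[\textbf{A2:}] (Hierarchy) $\Omega\subset\R^d$ is a bounded Lipschitz polytope. The conforming simplicial meshes $\cT_0,\dots,\cT_J$ arise by splitting each element into $2^d$ children. They are uniformly shape regular, and the elements of $\cT_\ell$ have diameters comparable to $h_\ell=2^{-\ell}$. Problem \eqref{eq:min} is posed on $\cT_J$.
\item[\textbf{A3:}] (Weights) Let $V_\ell\subset H^1_0(\Omega)$ be the piecewise affine finite element space on $\cT_\ell$. The weights satisfy $w_{ij}\ge0$, and
\[
\|v\|_A^2:=\sum_{ij}w_{ij}|v_i-v_j|^2
\]
is equivalent to $\|\nabla v\|_{L^2}^2$ on $V_J$, uniformly in $J$.
\end{itemize}
Other upper curvature bounds reduce to \textbf{A1} by scaling the metric. Throughout, $c$ and $C$ denote positive constants that depend only on $(\cN,o,R)$, on $\Omega$, and on the constants in \textbf{A2}, \textbf{A3} and \eqref{eq:G} below. They never depend on $J$, on the boundary values, on the iterate, or on the parameter $M$ introduced later.

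\subsection{Regular balls}

We use standard comparison geometry, for which we refer to \cite{CE75}. Fix $r_0>0$ with $2(R+r_0)<\min\{\pi,\inj\cN\}$, and let $\cB'$ be the closed ball of radius $R+r_0$ about $o$. Any two points of $\cB$ are joined by a unique minimizing geodesic, and this geodesic stays in $\cB$. The function $e$ is smooth near $\cB'\times\cB'$.

We identify points with their normal coordinates at $o$. Then $\cB$ and $\cB'$ are Euclidean balls in $\R^s$, and $\rho(x):=\dist(o,x)=|x|$. On $\cB'$, Euclidean and Riemannian norms and distances are equivalent. In operation counts, one evaluation of $e$, of its gradient in these coordinates, or of the chart costs $O(1)$.

Let $\gamma:[0,1]\to\cB$ be the minimizing geodesic from $x$ to $x'$, and let $X$ be a vector field. The first variation formula reads
\begin{equation}\label{eq:firstvar}
\D\big(\tfrac12\dist^2\big)(x,x')[X(x),X(x')]
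=\big[\langle X,\dot\gamma\rangle\big]_0^1
=\int_0^1\langle\nabla_{\dot\gamma}X,\dot\gamma\rangle\,dt .
\end{equation}

Define the \emph{fold} $\Pi:\cN\to\cB$ by $\Pi(x)=x$ if $\rho(x)\le R$, by $\Pi(x)=(2R-|x|)\,x/|x|$ if $R\le\rho(x)\le2R$, and by $\Pi(x)=o$ otherwise.

\begin{prop}[Radial maps]\label{prop:radial}
The fold is $1$-Lipschitz for $\dist$. For $x,y\in\cB$ and $a\in[0,1]$,
\begin{equation}\label{eq:shrink}
\dist\big((1-a)x,(1-a)y\big)\le(1-a\cos R)\dist(x,y).
\end{equation}
\end{prop}
\begin{proof}
Consider a radial map that sends radius $\rho$ to radius $\tilde\rho\le\rho$. By the Gauss lemma, its differential preserves the splitting into radial and orthogonal vectors. By Rauch's theorem, it multiplies the length of orthogonal vectors by at most $\sin\tilde\rho/\sin\rho$.

For the fold and $R<\rho<2R$, radial vectors keep their length, and $\sin\rho-\sin(2R-\rho)=2\cos R\,\sin(\rho-R)\ge0$. Thus $\Pi$ is locally Lipschitz with $\|\D\Pi\|\le1$ almost everywhere. For the map $x\mapsto(1-a)x$ on $\cB$, the radial factor is $1-a$, and
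\[
\sin\rho-\sin((1-a)\rho)\ge a\rho\cos\rho\ge a\cos R\,\sin\rho .
\]
Applying this map to the geodesic from $x$ to $y$ gives \eqref{eq:shrink}.
\end{proof}

We call $u\in\M_h$ \emph{admissible} if all its values lie in $\cB$. Since $w_{ij}\ge0$, we have $E(\Pi u)\le E(u)$ for all $u\in\M_h$. By compactness, $E$ therefore has an admissible global minimizer. We fix one and call it $u^*$. As $E$ is smooth near $u^*$, we have $\D E(u^*)=0$.

\subsection{Expansion of the energy}

Let $\cI$ be the set of interior nodes of $\cT_J$. Tangent vectors of $\M_h$ at an admissible $u$ are identified with elements of $V_J^s$. For $i\in\cI$, define the \emph{local energy} and the \emph{curvature term} by
\begin{equation}\label{eq:musigma}
\mu_i=\sum_j w_{ij}\dist(u_i,u_j)^2,\qquad
\sigma_i=\frac12\sum_j w_{ij}\,(\partial_1e+\partial_2e)(u_i,u_j)\in\R^s .
\end{equation}
For $S\subset\cI$ we write $\mu(S)=\sum_{i\in S}\mu_i$.

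\begin{prop}[Expansion]\label{prop:taylor}
Let $u$ be admissible, let $v\in V_J^s$, and put $F_{ij}=\frac12(\partial_1e-\partial_2e)(u_i,u_j)$. Then $|F_{ij}|\le C\dist(u_i,u_j)$, $|\sigma_i|\le C\mu_i$, and
\begin{equation}\label{eq:split}
\D E(u)[v]=\sum_{ij}w_{ij}F_{ij}\cdot(v_i-v_j)+\sum_{i\in\cI}\sigma_i\cdot v_i .
\end{equation}
If $u+v$ takes values in $\cB'$, then
\begin{equation}\label{eq:taylor}
E(u+v)\le E(u)+\D E(u)[v]+C\Big(\|v\|_A^2+\sum_{i\in\cI}\mu_i|v_i|^2\Big).
\end{equation}
\end{prop}
\begin{proof}
Identity \eqref{eq:split} is a rearrangement that uses the symmetry of $e$. Put $p=(x+y)/2$ and $t=x-y$. Since $e$ and $\D e$ vanish on the diagonal, $e=t^\top H(p,t)\,t$ on $\cB'\times\cB'$ with a smooth matrix $H$. Hence $|\partial_te|\le C|t|$ and $|\partial_pe|\le C|t|^2$, which gives the bounds on $F_{ij}$ and $\sigma_i$.

The second derivative of $e$ in a direction $(\dot p,\dot t)$ is at most $C(|\dot t|^2+|t|^2|\dot p|^2)$. On the segment from $u$ to $u+v$, we have $\dot t=v_i-v_j$, $\dot p=(v_i+v_j)/2$ and $|t|\le|u_i-u_j|+|v_i-v_j|$. Since $|\dot p|\le C$, Taylor's theorem yields \eqref{eq:taylor}.
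\end{proof}

\subsection{Scalar multilevel theory}

We need two known facts, which hold under \textbf{A2}. The first is the norm equivalence \cite{Osw94}
\begin{equation}\label{eq:oswald}
c\|\nabla v\|_{L^2}^2\le
\min\Big\{\sum_{\ell=0}^Jh_\ell^{-2}\|v^\ell\|_{L^2}^2\;:\;v=\sum_{\ell=0}^Jv^\ell,\ v^\ell\in V_\ell\Big\}
\le C\|\nabla v\|_{L^2}^2,\qquad v\in V_J .
\end{equation}
The second is the existence of a symmetric positive definite operator $\G:V_J'\to V_J$ that can be applied in $O(N)$ operations and is uniformly spectrally equivalent to the inverse discrete Laplacian. With $\|g\|_\G^2=\langle g,\G g\rangle$, this means
\begin{equation}\label{eq:G}
|\langle g,v\rangle|\le C\|g\|_\G\|\nabla v\|_{L^2},\qquad
\|\nabla\G g\|_{L^2}\le C\|g\|_\G .
\end{equation}
One may take a symmetric V-cycle \cite{Xu92,BP93} or, by \eqref{eq:oswald}, the additive preconditioner of \cite{BPX90}. We apply $\G$ to vector-valued data componentwise. Under \textbf{A3}, the norm $\|\nabla\cdot\|_{L^2}$ can be replaced by $\|\cdot\|_A$ in both facts.

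\section{Filtered coarse model}\label{sec:model}

On the Bernoulli manifold, \cite{EPPSV26} transfers corrections by interpolation in a fixed chart. We do the same in the normal chart. The vector prolongation $P_\ell$ is thus the inclusion $V_\ell^s\subset V_J^s$, and gradients are restricted by its adjoint. Prolongated corrections are sums of vectors $\varphi X(u):=(\varphi_iX(u_i))_i$, where $\varphi\in V_\ell$ and $X$ is a coordinate field.

\subsection{Unbounded restricted gradients}

A standard analysis would bound the energy after a step $t\varphi X(u)$ by $E(u)+t\,\D E(u)[\varphi X(u)]+Ct^2\|\varphi\|_A^2$ for all $t\in\R$. Since energies are nonnegative, this would imply
\begin{equation}\label{eq:bounded}
|\D E(u)[\varphi X(u)]|\le C\,E(u)^{1/2}\,\|\varphi\|_A .
\end{equation}
The next result shows how restrictive this is, whichever retraction is used.

\begin{prop}[Obstruction]\label{prop:obstruction}
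Let $X$ be a smooth vector field on $\cB$ and let $e=\frac12\dist^2$. Consider the dyadic meshes of $(0,1)$ with weights $w_{ij}=1/h_J$. Then \eqref{eq:bounded} holds with one constant for all $J$, all maps $u$ into $\cB$ and all $\varphi\in V_J$ if and only if $X$ is a Killing field on $\cB$.
\end{prop}
\begin{proof}
Put $\vartheta(x,y)=\D e(x,y)[X(x),X(y)]$. By \eqref{eq:firstvar}, $\vartheta$ vanishes identically if and only if $X$ is Killing. We have
\[
\D E(u)[\varphi X(u)]=\sum_{ij}w_{ij}\big((\varphi_i-\varphi_j)\,\partial_1e(u_i,u_j)\cdot X(u_i)+\varphi_j\,\vartheta(u_i,u_j)\big).
\]
The first part of this sum satisfies \eqref{eq:bounded} by the Cauchy--Schwarz inequality. This proves sufficiency. If $\vartheta(x,y)\ne0$, let $u$ alternate between $x$ and $y$, and let $\varphi$ be a fixed coarse hat function. The second part then has exact order $h_J^{-2}$, whereas $E(u)^{1/2}\|\varphi\|_A=O(h_J^{-1})$.
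\end{proof}

The coordinate fields are all Killing only if $\cB$ is flat. We therefore give up first-order coherence on a set of nodes $S\subset\cI$, and define the \emph{filtered gradient} $g_S$ by
\begin{equation}\label{eq:filtered}
\langle g_S,v\rangle=\D E(u)[v]-\sum_{i\in S}\sigma_i\cdot v_i .
\end{equation}
For a parameter $M\ge1$, the \emph{filtered coarse model} on level $\ell$ is
\[
q_\ell(v)=\langle g_S,P_\ell v\rangle+\tfrac12M^2\|\nabla v\|_{L^2}^2,\qquad v\in V_\ell^s .
\]
For $S=\emptyset$, this is a coarse model of the form used in \cite{Nas00,EPPSV26}, with a quadratic coarse objective. One linear cycle for $q_J$, started at zero, returns the direction $-M^{-2}\G g_S$.

\subsection{Descent estimate}

To stay in the chart, we shorten a direction $v$ at each node to
\[
\hat v_i=v_i/\max\{1,|v_i|/r_0\}.
\]

\begin{prop}[Descent estimate]\label{prop:descent}
For every admissible $u$, every $S\subset\cI$ and every $v\in V_J^s$,
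\[
E\big(\Pi(u+\hat v)\big)\le E(u)+\langle g_S,v\rangle
+C\Big(\|v\|_A^2+\sum_{i\in\cI\setminus S}\mu_i|v_i|^2+\mu(S)\Big).
\]
\end{prop}
\begin{proof}
Denote the last bracket by $Y$. The map $v_i\mapsto\hat v_i$ is the projection onto a Euclidean ball, so it and $v_i\mapsto v_i-\hat v_i$ are $1$-Lipschitz. As $|\hat v_i|\le\min\{r_0,|v_i|\}$, we get $\|\hat v\|_A^2+\sum_i\mu_i|\hat v_i|^2\le CY$. By \eqref{eq:taylor} and Proposition~\ref{prop:radial}, it remains to bound
\[
\D E(u)[\hat v]-\langle g_S,v\rangle
=\sum_{ij}w_{ij}F_{ij}\cdot(\zeta_i-\zeta_j)
+\sum_{i\in\cI\setminus S}\sigma_i\cdot\zeta_i+\sum_{i\in S}\sigma_i\cdot\hat v_i,
\qquad \zeta=\hat v-v .
\]
If $\zeta_i\ne\zeta_j$, then $|\hat v_i|=r_0$ or $|\hat v_j|=r_0$. Hence $|\zeta_i-\zeta_j|\le|v_i-v_j|(|\hat v_i|+|\hat v_j|)/r_0$, and the first sum is at most $C\|v\|_A(\sum_i\mu_i|\hat v_i|^2)^{1/2}\le CY$. The other two sums are at most $CY$ because $|\sigma_i|\le C\mu_i$, $|\zeta_i|\le|v_i|^2/r_0$ and $|\hat v_i|\le r_0$.
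\end{proof}

\subsection{Global error bound}

In place of convexity, we use a monotone vector field on $\cB\times\cB$. For $z=(x,y)$ and $z'=(x',y')$ in $\cB\times\cB$, put
\[
\Theta(z,z')=|(x-y)-(x'-y')|^2+\big(|x-y|^2+|x'-y'|^2\big)|z-z'|^2 .
\]
A smooth function $\Phi$ on $\cB\times\cB$ that vanishes on the diagonal has the form $\Phi(z)=H(z)(x-y)$ with $H$ smooth. Consequently,
\begin{equation}\label{eq:hadamard}
|\Phi(z)-\Phi(z')|^2\le C_\Phi\,\Theta(z,z').
\end{equation}

\begin{prop}[Monotone field]\label{prop:monotone}
There is a smooth vector field $Z=(Z_1,Z_2)$ on $\cB\times\cB$ that vanishes on the diagonal and satisfies, for all $z,z'\in\cB\times\cB$,
\begin{equation}\label{eq:monotone}
\D e(x,x')[Z_1(z),Z_1(z')]+\D e(y,y')[Z_2(z),Z_2(z')]\ge c\,\Theta(z,z').
\end{equation}
\end{prop}
\begin{proof}
Let $b_0=\frac12\cos R$ and $b(x)=\cos\rho(x)-b_0$, so that $b_0\le b\le1$ on $\cB$. Define
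\[
\psi(x,y)=1-\cos\dist(x,y),\qquad \omega(x,y)=-\log b(x)-\log b(y),\qquad
Z=\grad\psi+\psi\grad\omega,
\]
with gradients in the product metric. Apart from the shift $b_0$, these are the functions of \cite{JK79}. The field $Z$ is smooth and vanishes on the diagonal. In this proof, $\|\cdot\|$ denotes Riemannian norms.

\emph{Step 1: a pointwise inequality.} Let $r=\dist(x,y)\in(0,2R]$, and let $\xi=(\xi_1,\xi_2)$ be tangent at $(x,y)$. Identify the tangent spaces along the geodesic from $x$ to $y$ by parallel transport. Split $\xi_k$ into a tangential component $\alpha_k\in\R$ and a normal component $n_k$. Then $\D r[\xi]=\alpha_2-\alpha_1$. Let $n(t)$ be the normal Jacobi field with end values $n_1,n_2$. The second variation formula and the curvature bound give
\[
\Hess r[\xi,\xi]\ge\int_0^r\big(\|\dot n\|^2-\|n\|^2\big)\,dt
\ge\frac{\|n_1-n_2\|^2-\psi\,(\|n_1\|^2+\|n_2\|^2)}{\sin r}.
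\]
The last expression is the minimum of the integral for the given end values. Since $r<\pi$, it is attained at $(n_1\sin(r-t)+n_2\sin t)/\sin r$.

Write $\dot\psi=\D\psi[\xi]$ and $\dot\omega=\D\omega[\xi]$. We have $\Hess\psi=\cos r\,\D r\otimes\D r+\sin r\Hess r$ and
\[
\cos r\,(\alpha_2-\alpha_1)^2+\psi\,(\alpha_1^2+\alpha_2^2)\ge\cos^2(r/2)\,(\alpha_2-\alpha_1)^2=\frac{\dot\psi^2}{2\psi}.
\]
It follows that
\[
\Hess\psi[\xi,\xi]\ge\frac{\dot\psi^2}{2\psi}+\|n_1-n_2\|^2-\psi\|\xi\|^2 .
\]
Hessian comparison gives $\Hess b[\xi_k,\xi_k]\le-(b+b_0)\|\xi_k\|^2$, and therefore
\[
\Hess\omega[\xi,\xi]\ge(1+b_0)\|\xi\|^2+\sum_{k=1}^2(\D\log b\,[\xi_k])^2\ge(1+b_0)\|\xi\|^2+\tfrac12\dot\omega^2 .
\]
Since $\langle\nabla_\xi Z,\xi\rangle=\Hess\psi[\xi,\xi]+\dot\psi\dot\omega+\psi\Hess\omega[\xi,\xi]$, we obtain
\[
\langle\nabla_\xi Z,\xi\rangle\ge\frac{(\dot\psi+\psi\dot\omega)^2}{2\psi}+\|n_1-n_2\|^2+b_0\psi\|\xi\|^2 .
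\]
The right-hand side also controls the tangential components, because
\[
\cos^2R\,(\alpha_2-\alpha_1)^2\le\frac{\dot\psi^2}{2\psi}\le\frac{(\dot\psi+\psi\dot\omega)^2}{\psi}+C\psi\|\xi\|^2 .
\]
In coordinates, parallel transport from $x$ to $y$ differs from the identity by $O(r)$. Together with $\psi\ge cr^2$, this gives
\begin{equation}\label{eq:pointwise}
\langle\nabla_\xi Z,\xi\rangle\ge c\big(|\xi_1-\xi_2|^2+|x-y|^2|\xi|^2\big),
\end{equation}
where the right-hand side is taken in coordinates. By continuity, \eqref{eq:pointwise} also holds for $x=y$.

\emph{Step 2: the geodesic energy.} Let $z(t)=(x(t),y(t))$, $t\in[0,1]$, be the minimizing geodesic from $z$ to $z'$, and put $f(t)=x(t)-y(t)$. We have $|\dot z|\ge c|z-z'|$. By \eqref{eq:firstvar} on $\cN\times\cN$ and by \eqref{eq:pointwise}, the left-hand side of \eqref{eq:monotone} is at least
\[
c\int_0^1\big(|\dot f|^2+|z-z'|^2|f|^2\big)\,dt .
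\]
Now $|f(0)-f(1)|^2\le\int|\dot f|^2$, $\max|f|^2\le2\int(|f|^2+|\dot f|^2)$ and $|z-z'|\le C$. This proves \eqref{eq:monotone} for $e=\frac12\dist^2$.

\emph{Step 3: the chordal energy.} In this step, points are unit vectors in $\R^{s+1}$. Put $f=x-y$, so that $\psi=\frac12|f|^2$. A prime denotes evaluation at $z'$, and $\delta a=a-a'$. With $b=b(x)=x\cdot o-b_0$, we have
\[
Z_1=U-(x\cdot U)\,x,\qquad U=f-\psi\,o/b,\qquad x\cdot U=-b_0\psi/b .
\]
Since $\delta x\cdot x=-\delta x\cdot x'=\frac12|\delta x|^2$, the first term in \eqref{eq:monotone} equals
\[
\delta x\cdot\delta Z_1=\delta x\cdot\delta f-\delta b\;\delta(\psi/b)+\tfrac12b_0|\delta x|^2\big(\psi/b+\psi'/b'\big).
\]
The second term has the same form, with $y$, $-f$, $b(y)$ in place of $x$, $f$, $b(x)$. The two leading parts add up to $|\delta f|^2$. For both choices of $b$, expanding the squares shows
\[
\tfrac12|\delta f|^2-\delta b\;\delta(\psi/b)=\tfrac12\,b\,b'\,|\delta(f/b)|^2\ge0 .
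\]
Hence the left-hand side of \eqref{eq:monotone} is at least
\[
c\big(|\delta(f/b(x))|^2+(|f|^2+|f'|^2)\,|z-z'|^2\big).
\]
The normal chart on $\cB$ extends to a smooth map on $\R^{s+1}$. The difference of the coordinates of $x$ and $y$ can thus be written as $H(z)f/b(x)$ with $H$ smooth. So the last expression is at least $c\,\Theta(z,z')$.
\end{proof}

For an admissible $u$, let $z_i=(u_i,u_i^*)$ and $\cD(u)^2=\sum_{ij}w_{ij}\Theta(z_i,z_j)$. Summing \eqref{eq:monotone} over the edges gives the error bound.

\begin{thm}[Global error bound]\label{thm:error}
Assume \textup{\textbf{A1}--\textbf{A3}}. For every admissible $u$ and every $S\subset\cI$,
\begin{equation}\label{eq:error}
\|u-u^*\|_A^2+E(u)-E(u^*)\le C\,\cD(u)^2\le C\big(\|g_S\|_\G^2+\mu(S)\big).
\end{equation}
In particular, $u^*$ is the only admissible critical point of $E$.
\end{thm}
\begin{proof}
The first inequality follows from the definition of $\cD$ and from \eqref{eq:taylor} at the critical point $u^*$, with $v=u-u^*$.

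The vectors $X_i=Z_1(z_i)$ and $X_i^*=Z_2(z_i)$ vanish at the boundary nodes, where $u_i=u_i^*$. Hence $\D E(u^*)[X^*]=0$, and \eqref{eq:monotone} gives
\begin{equation}\label{eq:test}
c\,\cD(u)^2\le\D E(u)[X].
\end{equation}
By \eqref{eq:hadamard}, $\|X\|_A\le C\cD(u)$, and clearly $|X_i|\le C$. With \eqref{eq:filtered} and \eqref{eq:G}, we obtain
\[
\D E(u)[X]=\langle g_S,X\rangle+\sum_{i\in S}\sigma_i\cdot X_i\le C\|g_S\|_\G\,\cD(u)+C\mu(S).
\]
Young's inequality completes the proof of \eqref{eq:error}. For the last statement, take $S=\emptyset$.
\end{proof}

\begin{rem}[Sharpness and nonconvexity]\label{rem:sharp}
Let $\cN$ be the two-dimensional unit sphere, and take a uniform mesh of $(0,1)$ with equal weights and at least three intervals. The map that runs once around the equator in equal steps is critical and has positive energy. The constant map with the same boundary values has energy zero. Both take values in a closed hemisphere, so Theorem~\ref{thm:error} fails for $R=\pi/2$.

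Now let $u$ alternate between two points of a great circle at any small distance $r>0$. Move $u_i$ with speed $\varphi_i$ along the geodesic orthogonal to this circle, where $\varphi$ is a fixed hat function. The second derivative of $E$ is a positive multiple of
\[
\sum_{ij}\big((\varphi_i-\varphi_j)^2-(1-\cos r)(\varphi_i^2+\varphi_j^2)\big),
\]
which is negative on fine meshes. Thus no radius $R>0$ makes $E$ geodesically convex on all meshes.
\end{rem}

\section{Construction of the filter}\label{sec:filter}

In view of Proposition~\ref{prop:descent} and Theorem~\ref{thm:error}, the set $S$ must meet two requirements. The sum $\sum_{i\in\cI\setminus S}\mu_i|v_i|^2$ has to be controlled by $\|v\|_A^2$. Some other step has to lower the energy by $c\,\mu(S)$. We now construct such a set in $O(N)$ operations.

\subsection{Forest of cells}

A \emph{cell} is either a closed element $Q\in\cT_\ell$, $0\le\ell\le J$, that does not meet $\partial\Omega$, or a node $i\in\cI$. Nodes have level $J+1$. We attach each node $i\in\cI$ as a child to one element of $\cT_J$ that contains it. Children of cells are cells, so the cells form a forest. Its roots are the cells of level $0$ and the cells whose parent element meets $\partial\Omega$. We write $Q\preceq P$ if $Q$ equals $P$ or descends from $P$.

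For a cell $Q$ of level $\ell$, put $\gamma_Q=2^{-\ell(d-2)}$. If $Q$ is an element, let $\beta_Q\in V_\ell$ be the sum of the hat functions of its vertices. If $Q$ is a node, let $\beta_Q\in V_J$ be its hat function. In both cases $\beta_Q\ge0$, and $\beta_Q=1$ at all nodes $i\preceq Q$.

\begin{prop}[Comparison with the forest]\label{prop:forest}
\leavevmode
\begin{enumerate}
\item[(i)] For all real numbers $a_Q$, we have $\|\sum_Qa_Q\beta_Q\|_A^2\le C\sum_Q\gamma_Qa_Q^2$.
\item[(ii)] For every $v\in V_J$, there are $a_Q\ge0$ with $\sum_Q\gamma_Qa_Q^2\le C\|v\|_A^2$ and $|v_i|\le\sum_{Q\succeq i}a_Q$ for all $i\in\cI$.
\end{enumerate}
\end{prop}
\begin{proof}
On each level, the supports of the $\beta_Q$ have bounded overlap. Thus (i) follows from the first inequality in \eqref{eq:oswald}.

For (ii), take a minimizing decomposition $v=\sum_kv^k$ in \eqref{eq:oswald}, and put $\alpha_T=\max_T|v^k|$ for $T\in\cT_k$. An inverse estimate gives
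\begin{equation}\label{eq:alpha}
\sum_k\sum_{T\in\cT_k}h_k^{d-2}\alpha_T^2\le C\|v\|_A^2 .
\end{equation}
Let $Q$ be a root of level $\ell\ge1$, and let $T_k(Q)\in\cT_k$, $k<\ell$, be its ancestor elements. The function $v^k$ is affine on $T_k(Q)$, and it vanishes at a point of $T_{\ell-1}(Q)\cap\partial\Omega$. Hence
\[
\max_Q\sum_{k<\ell}|v^k|\le\alpha_Q':=C\sum_{k<\ell}2^{k-\ell}\alpha_{T_k(Q)},
\qquad
(\alpha_Q')^2\le C\sum_{k<\ell}2^{-3(\ell-k)/2}\alpha_{T_k(Q)}^2 .
\]
Set $\alpha_Q'=0$ for all other cells and $\alpha_Q=0$ for nodes. Then $a_Q=\alpha_Q+\alpha_Q'$ satisfies the pointwise bound in (ii).

An element $T\in\cT_k$ has at most $C2^{(\ell-k)(d-1)}$ roots of level $\ell>k$ among its descendants, because their parents meet $\partial T$. Writing $n=\ell-k$, we find
\[
\sum_Q\gamma_Q(\alpha_Q')^2\le C\sum_k\sum_{T\in\cT_k}h_k^{d-2}\alpha_T^2\sum_{n\ge1}2^{-n(d-2)}\,2^{n(d-1)}\,2^{-3n/2}.
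\]
The inner sum equals $\sum_{n\ge1}2^{-n/2}$, and \eqref{eq:alpha} completes the proof.
\end{proof}

\subsection{Stopping-time sweep}\label{ssec:sweep}

Given $\mu$ and $M\ge1$, we visit the cells from fine to coarse and compute numbers $m_Q$, $p_Q$ and $t_Q$. Let $\sum'$ denote the sum over those children $Q'$ of $Q$ that have not been stopped. Put $m_Q=\mu_i$ if $Q$ is the node $i$, and $m_Q=\sum'm_{Q'}$ otherwise. Then put
\[
p_Q=\min\Big\{1,\frac{m_Q}{M\gamma_Q}\Big\},\qquad t_Q=p_Qm_Q+{\sum}'t_{Q'},
\]
and \emph{stop} $Q$ if
\begin{equation}\label{eq:stop}
t_Q\ge m_Q>0 .
\end{equation}
A cell $Q$ is \emph{marked} if $Q\preceq P$ for some stopped cell $P$. The sweep returns the set $S$ of marked nodes and the function $\varphi\in V_J$ with nodal values
\begin{equation}\label{eq:phi}
\varphi_i=\min\Big\{1,\sum_{Q\text{ marked}}p_Q\,(\beta_Q)_i\Big\}.
\end{equation}
There are $O(N)$ cells. The marks and the sum in \eqref{eq:phi} are obtained in one pass from coarse to fine, by adding the coefficients of each level and interpolating to the next. The total cost is $O(N)$.

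\begin{prop}[Properties of the sweep]\label{prop:sweep}
The output of the sweep satisfies
\begin{gather}
\sum_{i\in\cI\setminus S}\mu_i|v_i|^2\le CM\|v\|_A^2\qquad\text{for all }v\in V_J^s,\label{eq:trace}\\
\sum_{i\in\cI}\mu_i\varphi_i^2\ge\frac{\mu(S)}{128},\qquad\quad\|\varphi\|_A^2\le\frac CM\,\mu(S).\label{eq:capacity}
\end{gather}
\end{prop}
\begin{proof}
For a cell $P$, let $\cK(P)$ consist of the cells $Q\preceq P$ for which no $Q'$ with $Q\preceq Q'\prec P$ is stopped. By induction over the levels,
\begin{equation}\label{eq:cluster}
m_P=\sum_{i\in\cI\cap\cK(P)}\mu_i,\qquad t_P=\sum_{Q\in\cK(P)}p_Qm_Q .
\end{equation}
If $Q\in\cK(P)$, then $\cK(Q)=\{Q'\in\cK(P):Q'\preceq Q\}$. A cell that is not stopped has $t_Q<m_Q$ or $t_Q=m_Q=0$. In both cases $p_Q=m_Q/(M\gamma_Q)$. The recursion then shows that $t_Q\le2m_Q$ for every cell.

\emph{Proof of \eqref{eq:trace}.} Let $\nu_i=\mu_i$ for $i\notin S$ and $\nu_i=0$ for $i\in S$. Put $\nu(Q)=\sum_{i\preceq Q}\nu_i$ and $\lambda_Q=\nu(Q)^2/\gamma_Q$. If $P$ is marked, then $\nu(P)=0$. If $P$ is unmarked, then $\cK(P)$ consists of the unmarked cells $Q\preceq P$, and these have $\nu(Q)=m_Q$. In that case $\sum_{Q\preceq P}\lambda_Q=Mt_P\le Mm_P$. Thus
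\[
\sum_{Q\preceq P}\lambda_Q\le M\nu(P)\qquad\text{for every cell }P .
\]
Under this condition, the weighted dyadic Carleson embedding theorem (see, e.g., \cite{NTV99}) states that
\[
\sum_Q\lambda_Q\bar f_Q^{\,2}\le4M\sum_i\nu_if_i^2\qquad\text{for all }f\ge0,
\]
where $\bar f_Q$ is the $\nu$-average of $f$ over the nodes $i\preceq Q$, and $\bar f_Q=0$ if $\nu(Q)=0$. The theorem holds on any finite forest. Indeed, summing over the maximal cells with $\bar f_Q>t$ gives $\sum_{\bar f_Q>t}\lambda_Q\le M\nu\{i:\max_{Q\succeq i}\bar f_Q>t\}$, and Doob's $L^2$ inequality applies.

Let $v\in V_J$ and $f_i=|v_i|$, and take $a_Q$ from Proposition~\ref{prop:forest}(ii). Then
\begin{align*}
\sum_i\nu_iv_i^2\le\sum_Qa_Q\,\nu(Q)\bar f_Q
&\le\Big(\sum_Q\gamma_Qa_Q^2\Big)^{1/2}\Big(\sum_Q\lambda_Q\bar f_Q^{\,2}\Big)^{1/2}\\
&\le C\|v\|_A\Big(M\sum_i\nu_iv_i^2\Big)^{1/2}.
\end{align*}
This proves \eqref{eq:trace} for each component of a vector-valued function.

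\emph{Proof of \eqref{eq:capacity}.} The sets $\cK(P)$ with $P$ stopped form a partition of the marked cells. Hence $\mu(S)=\sum_{P\text{ stopped}}m_P$. Truncation at $1$ does not increase $\|\cdot\|_A$, since the weights are nonnegative. With $\gamma_Qp_Q\le m_Q/M$, Proposition~\ref{prop:forest}(i) gives
\[
\|\varphi\|_A^2\le C\sum_{Q\text{ marked}}\gamma_Qp_Q^2\le\frac CM\sum_{P\text{ stopped}}t_P\le\frac{2C}M\,\mu(S).
\]

Now fix a stopped cell $P$. In the rest of the proof, all nodes and cells belong to $\cK(P)$. Put $W_i=\sum_{Q\succeq i}p_Q$, so that $\varphi_i\ge\min\{1,W_i\}$. By \eqref{eq:cluster} and \eqref{eq:stop}, we have $\sum_i\mu_iW_i=t_P\ge m_P$ and
\[
\sum_i\mu_iW_i^2\le2\sum_Qp_Q\sum_{Q'\preceq Q}p_{Q'}m_{Q'}=2\sum_Qp_Qt_Q\le4t_P\le8m_P .
\]
Let $L$ be the set of nodes with $W_i\ge\frac12$. Then
\[
\tfrac12m_P\le\sum_{i\in L}\mu_iW_i\le\big(8m_P\,\mu(L)\big)^{1/2}.
\]
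Thus $\mu(L)\ge m_P/32$ and $\sum_i\mu_i\varphi_i^2\ge m_P/128$. Summing over the stopped cells finishes the proof.
\end{proof}

\subsection{Contraction step}

By \eqref{eq:capacity}, the function $\varphi$ is large on a fixed share of the marked energy, while its own energy is small. We use it to pull the iterate toward the center of the ball.

\begin{prop}[Contraction step]\label{prop:contraction}
Let $u$ be admissible and let $\varphi\in V_J$ with $0\le\varphi\le1$. Then $u_i^{\rm c}=(1-\varphi_i^2)\,u_i$ defines an admissible map, and
\[
E(u^{\rm c})\le E(u)-c\sum_{i\in\cI}\mu_i\varphi_i^2+C\|\varphi\|_A^2 .
\]
\end{prop}
\begin{proof}
Admissibility is clear. An edge with $\varphi_i=\varphi_j=0$ does not change. For any other edge, assume $\varphi_i\ge\varphi_j$ and put $a=\varphi_i^2\cos R\in(0,1)$. Let $r$ and $\tilde r$ be the distances between its two values before and after the step. By \eqref{eq:shrink} and the triangle inequality through $(1-\varphi_i^2)u_j$,
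\[
\tilde r\le(1-a)r+R(\varphi_i^2-\varphi_j^2)\le(1-a)r+2R\varphi_i(\varphi_i-\varphi_j).
\]
Convexity of the square gives
\[
\tilde r^2\le(1-a)r^2+\frac{4R^2}{\cos R}\,(\varphi_i-\varphi_j)^2 .
\]
In both cases of \textbf{A1}, $e$ is a concave function of $\dist^2$ on $[0,4R^2]$, with derivative between $c$ and $\frac12$. The change in $e$ is therefore at most $-c(\varphi_i^2+\varphi_j^2)r^2+C(\varphi_i-\varphi_j)^2$. We multiply by $w_{ij}$ and sum over the edges.
\end{proof}

\section{Multilevel optimization with linear complexity}\label{sec:multilevel}

\subsection{Multilevel method}

Algorithm~\ref{alg:main} computes a filtered multilevel correction and a contraction step, and keeps the one with the lower energy. The local test \eqref{eq:stop} replaces the global comparison of gradient norms that activates the coarse model in \cite{WG10,EPPSV26}. The parameter $M$ is found by doubling, so the constants of the analysis need not be known.

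\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{any initial guess $\tilde u\in\M_h$.}
Set $u^0=\Pi\tilde u$, $k=0$ and $M=1$.\;
\While{the desired accuracy is not reached}{
Compute $\mu$ and $\sigma$ at $u=u^k$ from \eqref{eq:musigma}.\;
Compute $S$ and $\varphi$ by the sweep of Section~\ref{ssec:sweep}.\;
Compute $v=-M^{-2}\G g_S$ and $\eta^2=\|g_S\|_\G^2+\mu(S)$.\;
Let $u^+$ be the map with the lower energy among $\Pi(u+\hat v)$ and $u^{\rm c}=(1-\varphi^2)u$.\;
\eIf{$E(u^+)\le E(u)-M^{-3}\eta^2$}{
Set $u^{k+1}=u^+$ and $\eta_k=\eta$, and increase $k$ by one.\;
}{
Replace $M$ by $2M$.\;
}
}
\caption{Filtered multilevel Riemannian method}\label{alg:main}
\end{algorithm}

\subsection{Convergence analysis}

We first show that the acceptance test succeeds once $M$ exceeds a mesh-independent threshold.

\begin{prop}[Sufficient decrease]\label{prop:decrease}
There is a constant $M_0\ge1$ such that $E(u^+)\le E(u)-M^{-3}\eta^2$ for every admissible $u$ and every $M\ge M_0$.
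\end{prop}
\begin{proof}
Let $\Delta=E(u)-E(u^+)$. Proposition~\ref{prop:contraction} and \eqref{eq:capacity} give $\Delta\ge(c-C/M)\,\mu(S)$. For large $M$, it follows that $0\le\mu(S)\le C\Delta$.

The direction $v$ satisfies $\langle g_S,v\rangle=-M^{-2}\|g_S\|_\G^2$, and $\|v\|_A^2\le CM^{-4}\|g_S\|_\G^2$ by \eqref{eq:G}. Proposition~\ref{prop:descent} and \eqref{eq:trace} therefore give
\[
\Delta\ge\big(M^{-2}-CM^{-3}\big)\|g_S\|_\G^2-C\mu(S).
\]
For large $M$, we conclude that $\|g_S\|_\G^2\le CM^2\Delta$, and hence $\eta^2\le CM^2\Delta$. It remains to choose $M_0$ at least as large as the last constant.
\end{proof}

Combining this with the error bound gives our main result.

\begin{thm}\label{thm:main}
Assume \textup{\textbf{A1}--\textbf{A3}}. There are constants $\theta\in(0,1)$ and $c,C>0$, independent of $J$, of the boundary values in $\cB$ and of the initial guess, for which Algorithm~\ref{alg:main} has the following properties.
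\begin{enumerate}
\item[(i)] The parameter $M$ is doubled at most $C$ times in total.
\item[(ii)] For every $k\ge0$,
\[
E(u^{k+1})-E(u^*)\le\theta\,\big(E(u^k)-E(u^*)\big).
\]
\item[(iii)] For every $k\ge0$,
\[
c\,\eta_k^2\le E(u^k)-E(u^*)\le C\eta_k^2,\qquad
\|\nabla(u^k-u^*)\|_{L^2}^2\le C\theta^k\big(E(u^0)-E(u^*)\big),
\]
where the nodal values are interpolated in normal coordinates.
\end{enumerate}
In particular, reducing the energy error by a factor $\varepsilon\in(0,\frac12]$ takes $O(N\log(1/\varepsilon))$ operations.
\end{thm}
\begin{proof}
All iterates are admissible, and $E(u^0)\le E(\tilde u)$. By Proposition~\ref{prop:decrease}, $M$ is doubled only while $M<M_0$. This proves (i) and shows that $M\le2M_0$ throughout. Every accepted step thus satisfies
\[
(2M_0)^{-3}\eta_k^2\le E(u^k)-E(u^{k+1})\le E(u^k)-E(u^*).
\]
Theorem~\ref{thm:error} provides a constant $C_1\ge1$ with
\[
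\|u^k-u^*\|_A^2+E(u^k)-E(u^*)\le C_1\eta_k^2 .
\]
These two estimates give (ii) with $\theta=1-(2M_0)^{-3}/C_1$, and then (iii). Each pass through the loop consists of one sweep, one application of $\G$ per coordinate, and $O(1)$ operations per edge and node. Its cost is $O(N)$.
\end{proof}

\begin{rem}[Additional steps]\label{rem:extra}
Theorem~\ref{thm:main} remains true if $u^{k+1}$ is any admissible map with $E(u^{k+1})\le E(u^+)$ that is computed at cost $O(N)$. Line searches, nonlinear smoothing, or corrections from rediscretized coarse energies as in \textup{\cite{EPPSV26}} can thus be added, followed by the fold, without losing the rate.
\end{rem}

\section{Applications}\label{sec:applications}

\subsection{Targets covered by the main theorem}

The \emph{finite element weights} are the negatives of the off-diagonal entries of the stiffness matrix of the Laplacian. They satisfy \textbf{A3} on nonobtuse meshes. Examples are the uniform refinements of a nonobtuse planar triangulation and the Kuhn triangulations of Cartesian grids in any dimension. On such meshes, Theorem~\ref{thm:main} applies to the following targets.

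\textit{Spheres.} With the chordal distance, $E$ is the usual finite element energy with unit length imposed at the nodes \cite{Bar05}. The boundary values may be arbitrary in a fixed cap of radius $R<\pi/2$, and the initial guess may take values anywhere on the sphere.

\textit{Hadamard manifolds.} After scaling, every ball satisfies \textbf{A1}. This includes hyperbolic spaces and positive definite matrices with the affine-invariant metric. The rate depends on the ball.

\textit{Probability simplices.} The map $p\mapsto\sqrt p$ identifies the simplex of distributions on $n\ge2$ labels, with the Fisher--Rao metric, with an orthant of the unit sphere, up to a constant factor. The case $n=2$ is the closure of the Bernoulli manifold. The closed orthant lies in a cap of radius $\arccos(n^{-1/2})<\pi/2$, so all boundary values are allowed. Taking absolute values componentwise does not increase the energy. By uniqueness, $u^*$ takes values in the orthant, and by Remark~\ref{rem:extra} the iterates can be kept there.

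\subsection{Homogeneous targets with arbitrary boundary values}\label{ssec:homogeneous}

Proposition~\ref{prop:obstruction} suggests that no filter is needed if corrections are prolongated along Killing fields. In this subsection we assume only \textbf{A2}.

Let $\cN\subset\R^n$ be an orbit of a closed subgroup of $\mathrm O(n)$, and let the skew-symmetric matrices $K_1,\dots,K_m$ be a basis of the Lie algebra of this subgroup. Examples are spheres, Stiefel and Grassmann manifolds, and rotation groups. With the finite element weights, which may now have either sign, let
\[
E(u)=\tfrac12\|\nabla u\|_{L^2}^2=\tfrac12\sum_{ij}w_{ij}|u_i-u_j|^2,\qquad u_i\in\cN\subset\R^n .
\]
Define functionals $g_a$ on $V_J$ and a residual by
\[
\langle g_a,\varphi\rangle=\D E(u)\big[(\varphi_iK_au_i)_i\big],\qquad
\res(u)=\max_{1\le a\le m}\|g_a\|_\G .
\]
By \eqref{eq:G}, the residual is equivalent to a discrete $H^{-1}$ norm. It vanishes exactly at the critical points, since the vectors $K_ax$ span the tangent space at $x$.

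Let $\Lambda=\max\{|K_ax|^2:x\in\cN,\ 1\le a\le m\}$. If $\res(u)=0$, we leave $u$ unchanged. Otherwise, we choose an index $a$ that attains the maximum in $\res(u)$ and set
\begin{equation}\label{eq:killing}
u_i^+=\exp(-\tau\chi_iK_a)\,u_i,\qquad
\chi=\G g_a,\qquad
\tau=\frac{\|g_a\|_\G^2}{\Lambda\sum_{ij}|w_{ij}|(\chi_i-\chi_j)^2}.
\end{equation}
This step costs $O(N)$, and it preserves the constraint and the boundary values exactly. Constants may now also depend on $K_1,\dots,K_m$.

\begin{thm}\label{thm:killing}
Assume \textup{\textbf{A2}}, and let $\cN$ and $E$ be as in this subsection.
\begin{enumerate}
\item[(i)] For all boundary values and every $u^0\in\M_h$, the iterates of \eqref{eq:killing} have nonincreasing energy and satisfy, with $C$ independent of $J$,
\[
\min_{0\le j<k}\res(u^j)^2\le\frac{C\,E(u^0)}{k},\qquad k\ge1 .
\]
\item[(ii)] Suppose in addition that $\cN$ is the unit sphere, that $w_{ij}\ge0$, and that the boundary values lie in a cap $\cB$ of radius $R<\pi/2$. If the fold is applied to the initial guess and after each step, then the energy error contracts in every step by a factor less than one that is independent of $J$.
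\end{enumerate}
\end{thm}
\begin{proof}
For an edge $ij$, let $f(t)=\frac12|\exp(tK_a)u_i-u_j|^2$. Then $f''(t)=K_au_j\cdot K_a\exp(tK_a)u_i$, so $|f''|\le\Lambda$. The matrices $\exp(tK_a)$ are orthogonal and commute with each other. Hence $\frac12|u_i^+-u_j^+|^2=f(-\tau(\chi_i-\chi_j))$. With $Y=\sum_{ij}|w_{ij}|(\chi_i-\chi_j)^2$, Taylor's theorem gives
\[
E(u^+)\le E(u)-\tau\|g_a\|_\G^2+\tfrac12\Lambda\tau^2Y=E(u)-\frac{\|g_a\|_\G^4}{2\Lambda Y}.
\]
Shape regularity gives $|w_{ij}|\le Ch_J^{d-2}$, and thus $Y\le C\|\nabla\chi\|_{L^2}^2\le C\|g_a\|_\G^2$. Therefore
\begin{equation}\label{eq:killingdecrease}
E(u^+)\le E(u)-c\,\res(u)^2 .
\end{equation}
Summing over the iterations and using $E\ge0$ proves (i).

In case (ii), Assumptions \textbf{A1}--\textbf{A3} hold. The vectors $K_ax$ span each tangent space, so a smooth right inverse yields $Z_1(x,y)=\sum_a\Phi_a(x,y)K_ax$, with smooth $\Phi_a$ that vanish on the diagonal. For an admissible $u$, define $\varphi^a\in V_J$ by $\varphi^a_i=\Phi_a(u_i,u_i^*)$. By \eqref{eq:hadamard}, $\|\varphi^a\|_A\le C\cD(u)$. Now \eqref{eq:test} and \eqref{eq:G} give
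\[
c\,\cD(u)^2\le\sum_a\langle g_a,\varphi^a\rangle\le C\res(u)\,\cD(u).
\]
The first inequality in \eqref{eq:error} then shows $E(u)-E(u^*)\le C\res(u)^2$. Since the fold does not increase the energy, \eqref{eq:killingdecrease} proves (ii).
\end{proof}

\subsection{Discussion}

\textit{Scope.} Both methods use quadratic coarse objectives and treat pointwise constraints. Our theorems give no rate for the recursive algorithm of \cite{EPPSV26} itself, and they do not cover its Kohn--Sham, Gross--Pitaevskii or total variation examples.

\textit{Size of the constants.} The constants are not optimized, and we report no numerical experiments. Our bounds deteriorate as $R$ approaches $\pi/2$ on the sphere, and as the ball grows in a negatively curved target.

\textit{Beyond regular balls.} Theorem~\ref{thm:killing}(i) concerns stationarity only. The first example in Remark~\ref{rem:sharp} is a fixed point of \eqref{eq:killing} that is not a minimizer.

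\section{Conclusion}\label{sec:conclusion}

On uniformly refined meshes with nonnegative, uniformly elliptic weights, discrete harmonic maps into regular balls can be computed from any initial guess with $O(N)$ operations per digit, as in the scalar case. A monotone vector field replaces convexity, and a stopping-time sweep replaces the missing Lipschitz bound for the gradient. For orbits of orthogonal groups, transfer along Killing fields gives uniform descent without the sweep.

It remains open whether the linear rate persists for finite element weights of both signs, on adaptively refined meshes, or for a cycle that uses only rediscretized nonlinear energies on the coarse levels.

\end{document}
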